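# The Optimal Trade-off between Centers, Radius and Outliers for $k$-Center Clustering in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection gives a 2-approximation for $k$-center clustering, and it runs in sublinear time if an $\epsilon$ fraction of the points may be left uncovered. We ask how much the radius can be reduced in high-dimensional Euclidean space when $\beta k$ centers are allowed. For $1\le\beta\le\ln(1/\epsilon)$, we show that the best squared approximation ratio achievable in polynomial time is
$$2+\Theta\Big(\frac1\beta\Big)-\Theta\Big(\frac{\beta}{\ln(1/\epsilon)}\Big),$$
where the hidden constants are absolute. In particular, ratio $\sqrt2$ takes $\Theta(k\sqrt{\log(1/\epsilon)})$ centers. The upper bound comes from a new algorithm that reads only $\tilde O(k/\epsilon)$ points. The lower bound assumes the Unique Games Conjecture and that NP has no randomized quasi-polynomial time algorithms. Without outliers, the second assumption suffices: for every $\beta$, the excess over $\sqrt2$ left by Gonzalez's greedy algorithm is optimal up to a constant factor.

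## 1 INTRODUCTION

The $k$-center problem asks for $k$ balls of the smallest common radius that cover a given point set. It is a standard way to summarize data, for example when choosing the items to label in active learning [Sener and Savarese, 2018]. The usual method is the greedy selection of Gonzalez [1985], which repeatedly picks the point farthest from those already picked. Chen et al. [2022] showed that it suffices to pick the farthest point of a small random sample. The ratio remains 2, the running time becomes independent of the number $n$ of points, and at most $\epsilon n$ points are left uncovered.

In applications the number of centers is seldom rigid. Chen et al. [2022] therefore also study the case where a target radius is given and few centers are wanted. Their guarantee compares the output with an optimal cover of half the radius. In their experiments, the randomized rule needs far fewer centers than the deterministic one. So three quantities can be traded against each other: the number of centers, the radius, and the uncovered fraction. This leads to our question:

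*In high-dimensional Euclidean space, what is the smallest radius that an efficient algorithm can guarantee with $\beta k$ centers and $\epsilon n$ uncovered points, and when is greedy selection the best way to obtain it?*

### 1.1 RELATED WORK

**Exactly $k$ centers.** Ratio 2 is optimal in general metrics unless P = NP [Hsu and Nemhauser, 1979]. In Euclidean space, ratio 1.82 is NP-hard already in the plane [Feder and Greene, 1988]; see Blank et al. [2026] for recent lower bounds on running times. Constructions in a fixed dimension give no ratio bounded away from 1 as $\beta$ grows, since a ball can then be covered by constantly many smaller balls.

**More than $k$ centers.** Two bounds follow from classical tools. By the simplex bound of Rankin [1955], Gonzalez's algorithm has squared ratio $2+2/\beta$ after $\beta k$ rounds (see Section 2). At the other end, the core-sets of Bădoiu et al. [2002] and greedy maximum coverage give any fixed ratio above 1 with $\lceil k\ln(1/\epsilon)\rceil$ centers. Alon et al. [2026] round fractional covers by balls in any dimension, again with a logarithmic loss. On the hardness side, the obstacle is that hard set systems do not embed in Euclidean space with a large gap. Cohen-Addad et al. [2022] discuss this obstacle for $k$-means and $k$-median.

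**Sublinear time.** Uniform sampling for $k$-center with outliers appears in Charikar et al. [2003]. Randomized greedy selection was studied by Ding et al. [2019] and Chen et al. [2022].

### 1.2 OUR CONTRIBUTIONS

Write $L=\ln(1/\epsilon)$. Theorem 1 gives a sublinear time algorithm with $\beta k$ centers and squared ratio $2+O(1/\beta)-\Omega(\beta/L)$. Theorem 2 shows that squared ratio $2+\Omega(1/\beta)-O(\beta/L)$ is hard. Together they determine the number of centers needed for squared ratio $2+\delta$, for small $|\delta|$ and $\epsilon$ (Corollary 1):

| Target | Number of centers | Attained by |
|---|---|---|
| $\delta\ge L^{-1/2}$ | $\Theta(k/\delta)$ | greedy selection |
| $-L^{-1/2}\le\delta\le L^{-1/2}$ | $\Theta(k\sqrt L)$ | our algorithm |
| $\delta\le-L^{-1/2}$ | $\Theta(k\lvert\delta\rvert L)$ | our algorithm |

**Comparison with the classical bounds.** The bound $2+2/\beta$ never reaches 2, and the coverage argument spends $kL$ centers whatever the target radius is. We reach ratio $\sqrt2$ with $O(k\sqrt L)$ centers. We also show that the rate $1/\beta$ of greedy selection cannot be improved, even by algorithms that place centers anywhere in space.

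**Ideas taken from earlier work.** The algorithm uses the round-or-cut method [Carr et al., 2000, Chakrabarty and Negahbani, 2019] and sample compression [Littlestone and Warmuth, 1986]. The lower bound uses a local test for Reed–Muller codes as a metric embedding, as in Gopalan et al. [2014] and, in dual form, Barak et al. [2012]. It then transfers a counting statement to a sparse random set, in the spirit of Conlon and Gowers [2016] and of the fingerprints of Saxton and Thomason [2015]. The main new ingredients are the rounding procedure of Section 3.1 and the colored point set of Section 4.1.

## 2 PRELIMINARIES

We write $\mathtt{dist}(p,C)=\min_{c\in C}\|p-c\|$. The notation $\tilde O$ hides factors polylogarithmic in $k/(\epsilon\eta)$, where $\eta$ is the failure probability. We do not optimize constants.

**Definition 1** ($k$-center clustering). For a set $P$ of $n$ points in $\mathbb R^d$, let $r_{\rm opt}$ be the least $r$ such that $k$ balls of radius $r$, centered anywhere in $\mathbb R^d$, cover $P$. The dimension $d$ and the number $k$ are part of the input.

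**Definition 2** (approximation). Let $\beta\ge1$ be an integer. A set $C\subset\mathbb R^d$ is a *$(\lambda,\beta,\epsilon)$-approximation* if $|C|\le\beta k$ and all but at most $\epsilon n$ points $p\in P$ satisfy $\mathtt{dist}(p,C)\le\lambda r_{\rm opt}$.

Both of our bounds use the following standard fact.

**Claim 1.** *If $p_1,\dots,p_h$ lie in a ball of radius $r$, then $\sum_{i,j}\|p_i-p_j\|^2\le2h^2r^2$. In particular, if their pairwise squared distances are at least $\Delta$, then $(1-1/h)\Delta\le2r^2$.*

*Proof.* With the center as origin, the sum equals $2h\sum_i\|p_i\|^2-2\|\sum_ip_i\|^2$. $\square$

**Gonzalez's algorithm with $\beta k$ rounds.** If the covering radius after $\beta k$ rounds is $R$, then there are $\beta k+1$ points at pairwise distance at least $R$. Some $\beta+1$ of them lie in one optimal ball, so Claim 1 gives
$$R^2\le(2+2/\beta)\,r_{\rm opt}^2.\tag{1}$$

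**Organization.** Section 3 presents the algorithm, and Section 4 proves the matching lower bound.

## 3 GOING BELOW THE GREEDY RADIUS

If greedy selection leaves a point uncovered at a radius slightly below $\sqrt2$, then many selected points miss it only narrowly. A small random move of a selected point repairs such near misses for several clusters at once. We use a fractional clustering to decide which points to select and where to move them.

### 3.1 ROUNDING A FRACTIONAL CLUSTERING

Let $Q$ be a finite list of points, scaled so that our guess for its optimal radius is 1. Fix an integer $s\ge1$ and a number $b>0$, and put $\gamma=1/(1024s)$. A pair $(p,q)$ is *critical* if $2-\gamma<\|p-q\|^2\le2+\gamma$.

A *fractional clustering* $(x,w)$ consists of numbers $x_{pq}=x_{qp}\in[0,1]$ for $p,q\in Q$ and, for each $q\in Q$, a probability distribution $w_q$ on $\{u\in Q:\|u-q\|\le2\}$. We require
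$$w_q\big(\{u:\langle p-q,u-q\rangle\ge1/4\}\big)\ge x_{pq}/8\quad\text{for every critical pair }(p,q).\tag{2}$$
These are linear constraints. The variable $x_{pq}$ stands for the event that $p$ and $q$ share a cluster.

---
**Algorithm 1** SELECT AND MOVE

**Input:** $Q$, $s$, $b$, and a fractional clustering $(x,w)$.

Start with empty sets $C$, $T$ and $A$. A point $p$ is *uncovered* while $\mathtt{dist}(p,C)^2>2-\gamma$.

1. While there is a critical pair $(p,q)$ with $p$ uncovered and $x_{pq}>1/s$, add $(p,q)$ to $T$, and add $p$ and $(p+q)/2$ to $C$.
2. While some uncovered $p$ has $\sum_{q\in A:\,(p,q)\text{ critical}}x_{pq}<b$, add $p$ to $A$ and to $C$.
3. For each $q\in A$, independently draw $u_1,\dots,u_s$ from $w_q$ and uniform signs $\xi_1,\dots,\xi_s$. Add the point $q+\frac1{128s}\sum_i\xi_i(u_i-q)$ to $C$.
4. Return $C$.

---

We say that $(x,w)$ is *accepted* if the sets $T$ and $A$ produced from it satisfy
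$$\sum_{(p,q)\in T}x_{pq}\le9k,\tag{3}$$
$$\sum_{p,q\in A}x_{pq}\big(2+\gamma-\|p-q\|^2\big)\ge\gamma|A|^2/k.\tag{4}$$

**Lemma 1.** *If $(x,w)$ is accepted, then $|C|\le(4116s+8b)k$, and each point of $Q$ remains uncovered with probability at most $e^{-sb/128}$.*

*Proof.* By (3), $|T|\le9sk$. Distinct points of $A$ have squared distance more than $2-\gamma$. So in (4), critical pairs have coefficient at most $2\gamma$, and the other off-diagonal pairs have negative coefficients. By the rule of Step 2, the sum of $x_{pq}$ over the ordered critical pairs of $A$ is at most $2b|A|$. Hence
$$\gamma|A|^2/k\le(2+\gamma)|A|+4\gamma b|A|,$$
that is, $|A|\le(2048s+1+4b)k$. The size bound follows from $|C|\le2|T|+2|A|$.

Now let $p$ be uncovered after Step 2, and let $q\in A$ form a critical pair with it. By Step 1, $x_{pq}\le1/s$. By (2), some $u_i$ drawn for $q$ has $\langle p-q,u_i-q\rangle\ge1/4$ with probability at least
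$$1-(1-x_{pq}/8)^s\ge sx_{pq}/16.$$

Fix such $u_1,\dots,u_s$, and let $v$ be the displacement of $q$. With probability at least $1/4$, the sign $\xi_i$ is positive and the other terms contribute nonnegatively to $\langle p-q,v\rangle$. In that case $\langle p-q,v\rangle\ge1/(512s)=2\gamma$. Also $\mathbb E\|v\|^2\le4s/(128s)^2=\gamma/4$, so $\|v\|^2\le2\gamma$ with probability at least $7/8$. Both events hold with probability at least $1/8$, and then
$$\|p-q-v\|^2\le(2+\gamma)-4\gamma+2\gamma=2-\gamma.$$

Thus the moved copy of $q$ covers $p$ with probability at least $sx_{pq}/128$. These events are independent over $q$, and the values $x_{pq}$ sum to at least $b$ by Step 2. $\square$

**Lemma 2.** *If $k$ unit balls cover $Q$, an accepted fractional clustering can be found in polynomial time.*

*Proof.* Partition $Q$ into at most $k$ clusters of radius at most 1. Let $x^*_{pq}$ indicate that $p$ and $q$ share a cluster. The center $c$ of the minimum enclosing ball of a cluster lies in its convex hull. For $q$ in this cluster, let $w^*_q$ be a distribution on the cluster with mean $c$. We show that $(x^*,w^*)$ satisfies (2), and also (3) and (4) for the sets $T,A$ of *any* run of Algorithm 1.

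*Inequality (2).* Let $(p,q)$ be a critical pair inside one cluster. Under $w_q^*$, the variable $\langle p-q,u-q\rangle$ is at most $2\|p-q\|\le2.83$. Its mean is
$$\langle p-q,c-q\rangle\ge\|p-q\|^2-\|p-q\|\ge0.58.$$
So it is at least $1/4$ with probability at least $0.33/2.58>1/8$.

*Inequality (3).* Let $(p_0,q_0),\dots,(p_h,q_h)$ be the pairs of $T$ inside one cluster, in order of selection, and let $o=(p_0+q_0)/2$. The parallelogram law gives $\|o-c\|^2\le1-(2-\gamma)/4$. The points $p_1,\dots,p_h$ have squared distance more than $2-\gamma$ from $o$ and from each other. For $c'=\frac32c-\frac12o$ and $i\ge1$,
$$\|p_i-c'\|^2=\tfrac32\|p_i-c\|^2-\tfrac12\|p_i-o\|^2+\tfrac34\|o-c\|^2\le\tfrac78+\tfrac{11}{16}\gamma<0.88.$$
Claim 1 now forces $h\le8$. So each cluster contributes at most 9 to (3).

*Inequality (4).* By Claim 1, a cluster containing $h$ points of $A$ contributes at least $\gamma h^2$. Sum over the clusters and apply the Cauchy–Schwarz inequality.

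Hence the polytope of fractional clusterings that satisfy (3) and (4) for all runs is nonempty. Run the ellipsoid method on it [Grötschel et al., 1988]. At each query point, check the constraints of a fractional clustering and then execute Steps 1 and 2. Either the point is accepted and we stop, or we obtain a violated inequality of polynomial bit length. The method cannot declare the polytope empty, so it stops at an accepted point in polynomial time. $\square$

### 3.2 OUR SUBLINEAR ALGORITHM

---
**Algorithm 2** SUBLINEAR CLUSTERING WITH $\beta k$ CENTERS

**Input:** $P$, $k$, parameters $\epsilon,\eta\in(0,1)$, and an integer $1\le\beta\le L$.

1. Put $s=\lceil2^{13}L/\beta\rceil$, $b=\beta/16$ and $K=\beta k(s+1)$. Draw a list $Q$ of $n_0=\Theta(\frac K\epsilon\log\frac K{\epsilon\eta})$ independent uniform points of $P$.
2. If $\beta^2<2^{28}L$, return the result of $\beta k$ rounds of Gonzalez's algorithm on $Q$.
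3. Otherwise let $R$ be the radius after $k$ rounds on $Q$; if $R=0$, return those centers. Try the guesses $r^2=\frac{R^2}4(1+\gamma/4)^j$ for $j=0,1,\dots$ until the procedure of Lemma 2 finds an accepted fractional clustering.
4. Run Algorithm 1 on it $\lceil\log_2(2/\eta)\rceil$ times, and return the output that covers the most points of $Q$.

---

**Theorem 1.** *With probability at least $1-\eta$, Algorithm 2 returns a $(\lambda,\beta,\epsilon)$-approximation with*
$$\lambda^2=2+\frac{10}\beta-2^{-25}\frac\beta L.$$

*Proof.* We first show that, with probability at least $1-\eta/2$, the output has at most $\beta k$ centers and covers all but $\epsilon n_0/4$ points of $Q$ at radius $\lambda r_{\rm opt}$. Note that the optimal radius of $Q$ is at most $r_{\rm opt}$.

If $\beta^2<2^{28}L$, then $2^{-25}\beta/L<8/\beta$, and the assertion follows from (1).

Otherwise $s\le2^{14}L/\beta$ gives $4116s+8b\le\beta$. The first guess is at most the optimal radius of $Q$, so by Lemma 2 the successful guess has $r^2\le(1+\gamma/4)r_{\rm opt}^2$. Therefore
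$$(2-\gamma)r^2\le(2-\gamma/2)r_{\rm opt}^2\le(2-2^{-25}\beta/L)\,r_{\rm opt}^2.$$
By Lemma 1, one run leaves an expected fraction at most $e^{-4L}\le\epsilon/8$ of $Q$ uncovered. Markov's inequality and the repetitions give the assertion.

It remains to pass from $Q$ to $P$. Each center is a sample point, a midpoint of two sample points, or a signed combination as in Step 3 of Algorithm 1. So the output is described by $K$ positions in $Q$ and $2K$ bits, and there are at most $(4n_0)^K$ descriptions.

Fix a description and condition on the points at its positions. Suppose its centers leave more than $\epsilon n$ points of $P$ uncovered at radius $\lambda r_{\rm opt}$. At least $n_0/2$ independent samples remain. By the Chernoff bound, the probability that at most $\epsilon n_0/4$ of them are uncovered is at most $e^{-\epsilon n_0/16}$. For a large enough constant in $n_0$, we have $(4n_0)^Ke^{-\epsilon n_0/16}\le\eta/2$. $\square$

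**Time complexity.** Since $K=O(kL)$, the algorithm reads $\tilde O(k/\epsilon)$ points. Computing their inner products and writing the output takes $\tilde O(k^2d/\epsilon^2)$ operations. The rest is polynomial in $n_0$ and in the bit length of the inner products, with an exponent independent of $\beta$ and $\epsilon$.

**Remark 1.** Taking $Q=P$ and $s=b=\lceil\sqrt{128\ln(2n)}\,\rceil$ covers *every* point, with ratio below $\sqrt2$ and $O(k\sqrt{\log n})$ centers, in expected polynomial time.

## 4 THE MATCHING LOWER BOUND

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, and fix an integer $\beta\ge1$.*

**(i)** *No randomized polynomial time algorithm computes a $(\lambda,\beta,0)$-approximation with $\lambda^2\le2+2^{-19}/\beta$.*

**(ii)** *If the Unique Games Conjecture also holds, then for every fixed $\epsilon\in(0,1)$ no such algorithm computes a $(\lambda,\beta,\epsilon)$-approximation with*
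$$\lambda^2\le2+\frac{2^{-18}}\beta-2^{17}\frac\beta L.$$

We reduce from the following problem.

**Definition 3.** An instance of $\mathrm{Gap}(t,\sigma)$ is a nonempty $t$-uniform hypergraph $H=(V,E)$ with $\nu=|V|$ vertices. It is a YES instance if some set of at most $3\nu/t$ vertices meets every edge. It is a NO instance if every set of at most $\nu/2$ vertices is disjoint from at least $\sigma|E|$ edges.

**Lemma 3.** *For every $t\ge3$, $\mathrm{Gap}(t,\nu^{-t})$ is NP-hard. Under the Unique Games Conjecture, $\mathrm{Gap}(t,2^{-t-3})$ is NP-hard under randomized reductions whenever $t-1$ is a prime power.*

Lemma 3 follows from known results by standard arguments, which we give in Section 4.3. The main work is the next reduction.

**Theorem 3.** *Fix integers $t\ge3$ and $\beta\ge1$, and let $\sigma\ge\nu^{-t}$. In randomized time $2^{\mathrm{polylog}\,\nu}$, an instance of $\mathrm{Gap}(t,\sigma)$ can be mapped to a point set $P$ and numbers $k,r$. For large $\nu$, the following holds with probability at least $0.98$.*

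- *For a YES instance, $r_{\rm opt}\le r$.*
- *For a NO instance, any $\beta k$ balls of squared radius at most $(2+2^{-18}/\beta-2^{13}\beta/t)\,r^2$ leave at least a $\sigma4^{-t}/500$ fraction of $P$ uncovered.*

The intended clusters will be "lines" whose points come in $m$ colors. The colors push the squared diameter of a line to $2+\Theta(1/m)$ times its squared radius. A ball whose radius is just below this diameter can take one color from many lines, or several colors from a few lines. These two options produce the two correction terms.

Throughout, $z=4t$, $\theta=2^{13}\beta/t$, and $m$ is the power of two in $[2^{13}\beta,2^{14}\beta)$. In Sections 4.1–4.3, asymptotic notation refers to $\nu\to\infty$ with $t$ and $\beta$ fixed.

### 4.1 A COLORED POINT SET

Let $J=\mathbb F_2^\mu$ and $M=2^\mu$. Let $\mathrm{RM}$ be the space of functions $J\to\mathbb F_2$ of degree at most $\mu-g-1$, where $g$ is fixed below. For $u:J\to\mathbb F_2$ and an affine subspace $F$, put $u(F)=\sum_{j\in F}u(j)$. Let $\mathrm{Rej}(u)$ be the probability that $u(F)=1$ for a uniformly random $F$ of codimension $g$.

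**Claim 2** [Bhattacharyya et al., 2010, Theorem 1 and Lemma 8]. *There is an absolute constant $\epsilon_1>0$ such that, if $u$ has Hamming distance $h$ from $\mathrm{RM}$, then*
$$\mathrm{Rej}(u)\ge h2^{-g}(1-h2^{-g})\quad\text{and}\quad\mathrm{Rej}(u)\ge\min\{h2^{-g-1},\epsilon_1\}.$$

Fix a constant $g$ with $2^g\ge\max\{100,4/\epsilon_1,m\}$. Every nonzero word of $\mathrm{RM}$ has even weight at least $2^{g+1}\ge200$. Let $\Gamma$ be the group of even-weight functions modulo $\mathrm{RM}$, so that $|\Gamma|=2^{O(\mu^g)}$. The *weight* of an element of $\Gamma$ is the least weight of a representative. Representatives of weight below 100 are automatically minimal. We write $[j,j']\in\Gamma$ for the class of $1_j+1_{j'}$.

Partition $J$ into $m$ parallel affine subspaces $J_1,\dots,J_m$, called *colors*. Parities over affine subspaces of codimension at most $g$ are well defined on $\Gamma$. By affine invariance, $\mathrm{Rej}([j,j'])$ has the same value $R_2\le2^{1-g}$ for all $j\ne j'$. Define
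$$D(u)=\frac{2\,\mathrm{Rej}(u)}{R_2}+\frac1{16}\big|\{\kappa:u(J_\kappa)=1\}\big|.$$
Then
$$D(u)\ \begin{cases}=2&\text{if }u=[j,j']\text{ with }j\ne j'\text{ of the same color},\\=17/8&\text{if }u=[j,j']\text{ with }j,j'\text{ of different colors},\\\ge3.8&\text{if }u\text{ has weight at least }4.\end{cases}\tag{5}$$
The last line uses the first bound of Claim 2 for weights 4 and 6, and the second bound for larger weights.

The function $D$ is a nonnegative rational combination of parity bits. By listing these bits with suitable multiplicities and rescaling, we identify $\Gamma^z$ with a set of points in dimension $\mathrm{poly}(M)$ such that
$$\|y-y'\|^2=\sum_{i=1}^zD(y_i+y'_i).$$
Our ambient point set is
$$Y=\Big\{y\in\Gamma^z:\ \sum_iy_i=[0,j]\text{ for some }j\in J\Big\}.$$
This $j$ is the *index* $j(y)$ of $y$, and its color is the color of $y$. We write $ue_i$ for the vector with $u$ in coordinate $i$ and zeros elsewhere. Three kinds of subsets of $Y$ will be used.

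- The *line* through $y$ in direction $i$ is $\{y+[j(y),j]e_i:j\in J\}$. It consists of all points of $Y$ that agree with $y$ outside coordinate $i$, and it has one point of each index.
- A *segment* is the set of the $M/m$ points of one color on a line.
- A *diagonal* is a set $\{y+[j_0,j](e_i+e_{i'}):j\in J\}$ with $y\in Y$, $j_0\in J$ and $i\ne i'$. It has $M$ points, no two on a common line.

There are $N=|\Gamma|^{z-1}\ge M$ lines in each direction, and $|Y|=NM$. Two distinct lines share at most one point.

By (5), all points of a line have the same average squared distance to the points of that line, namely $2(1-1/M)+\frac18(1-1/m)$. Their squared distance to its centroid is half of this. So every line lies in a ball of squared radius
$$r^2=\frac{17}{16}-\frac1{16m}.\tag{6}$$

**Lemma 4.** *Let $B$ be any Euclidean ball of squared radius at most $17/8-\theta$. Then $Y\cap B$ is covered by at most $27m/\theta+9z$ segments, $O(1)$ diagonals, and $O(1)$ further points.*

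*Proof.* Call $y,y'\in Y$ *far* if the weights of the coordinates of $y+y'$ sum to at least 6. Points of $Y$ that differ in only one coordinate have total weight 2. So far points differ in at least two coordinates, and their squared distance is at least $5.8$ by (5). Since $\frac34\cdot5.8>\frac{17}4$, Claim 1 shows that
$$B\text{ contains no four pairwise far points.}\tag{7}$$

*Step 1: $Y\cap B$ is covered by $O(1)$ lines and diagonals.* Take a maximal set of pairwise far points in $Y\cap B$. It has at most three elements, so it suffices to cover the points $y'\in Y\cap B$ that are not far from one fixed $y$.

For such a point, $y+y'=[j_1,j_2]e_i+[j_3,j_4]e_{i'}$ with $i\ne i'$. Summing the coordinates gives $[j_1,j_2]+[j_3,j_4]=[j(y),j(y')]$. If $j(y)=j(y')$, the two terms on the left are equal. Otherwise $j(y)$ is one of $j_1,\dots,j_4$. Thus, after possibly exchanging $i$ and $i'$, the point $y'$ has one of the forms
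$$y+[j,j'](e_i+e_{i'})\qquad\text{or}\qquad y+[j(y),j]e_i+[j,j']e_{i'}.$$

Fix $i$, $i'$ and the form. The points with $j=j'$ lie on one line. Two parameter pairs with four distinct entries give far points. So by (7), some set of at most six indices meets all the pairs with $j\ne j'$ that occur in $B$. In either form, fixing one parameter and varying the other gives a line or a diagonal. This proves Step 1.

*Step 2: for disjoint lines $\ell,\ell'$ there is a set $Z$ of at most three indices such that any two points, one on each line, with distinct indices outside $Z$ are far.* Let the directions be $i$ and $i'$. We may assume that some $y\in\ell$ and $y'\in\ell'$ are not far. Take minimal representatives of the coordinates of $y+y'$, and add $1_{j(y)}e_i+1_{j(y')}e_{i'}$. This gives a vector $v\in(\mathbb F_2^J)^z$ of total weight $|v|\le6$.

The sum of the coordinates of $v$ lies in $\mathrm{RM}$, so it is zero. Hence every index occurs in $v$ an even number of times, and the set $Z$ of occurring indices has size at most three. The points of index $j$ on $\ell$ and of index $j'$ on $\ell'$ differ by
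$$v+1_je_i+1_{j'}e_{i'},$$
and every coordinate of this vector has even weight.

If $v=0$, this parity condition forces $i=i'$, and the lines coincide. If $|v|=2$, it forces $v=1_{j_0}(e_i+e_{i'})$ for some $j_0$, and the lines share their point of index $j_0$. Therefore $|v|\ge4$. For distinct $j,j'\notin Z$, the difference has weight $|v|+2\ge6$, as required.

*Step 3: counting segments.* Call a segment *heavy* if it has at least 22 points in $B$, and call a line heavy if it contains a heavy segment. By Step 1, the points of $Y\cap B$ outside heavy segments are covered by $O(1)$ diagonals and $O(1)$ further points.

There are no four pairwise disjoint heavy lines. Otherwise we could pick one point of $B$ on each, with distinct indices avoiding the at most 18 indices given by Step 2. This would contradict (7).

Take a maximal family of pairwise disjoint heavy lines. It has at most three members, and every heavy line meets one of them. Two lines that cross a member $\ell$ at different points are disjoint, because the coordinate that varies along $\ell$ has different constant values on them. So heavy lines cross each member in at most three points. Consequently there are at most nine points of $Y$ such that every heavy line passes through one of them. In particular, there are at most $9z$ heavy lines.

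Finally, suppose that $h$ lines through a point $y$ have at least two heavy segments each. On each of them choose a point of $B$ whose color differs from that of $y$. The lines have different directions, so these points have pairwise squared distance $17/4$ by (5). Claim 1 gives $h\le17/(8\theta)<3/\theta$. Thus at most $27/\theta$ lines have more than one heavy segment, and the number of heavy segments is at most $27m/\theta+9z$. $\square$

### 4.2 PLACING THE HYPERGRAPH ON THE LINES

Put $\pi=\nu^{-t-1}$ and $\xi=\nu^{-t(t+3)-1}$. Let $M$ be the least power of two that is at least $\xi^{-3z}$. Then $\mu=O(\log\nu)$, and $Y$ can be constructed in time $2^{\mathrm{polylog}\,\nu}$.

Let $\omega$ be the distribution on $V\cup\{\bot\}$ that gives mass $\pi/\nu$ to each vertex and mass $1-\pi$ to the blank symbol $\bot$. Give every line $\ell$ an independent label $\chi(\ell)\sim\omega$. A $z$-tuple of labels is *active* if exactly $t$ of its entries are nonblank and these entries form an edge of $H$. Define
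$$P=\{y\in Y:\text{the labels of the }z\text{ lines through }y\text{ form an active tuple}\}.$$
Each point belongs to $P$ with probability
$$\rho=|E|\frac{z!}{(z-t)!}\Big(\frac\pi\nu\Big)^t(1-\pi)^{z-t}\ge\nu^{-t(t+2)}.$$
In particular $\xi=o(\sigma\rho)$ and $\rho M\ge\nu$.

**Lemma 5.** *Let $H$ be a NO instance. With probability $1-o(1)$, the following holds for every color and every set $\mathcal A$ of at most $\pi zN/16$ nonblank lines. At least $\frac12\sigma4^{-t}\rho|Y|/m$ points of $P$ of that color lie on no line of $\mathcal A$.*

*Proof.* Fix a color, and let $Y'$ be the set of points of $Y$ with that color.

A *state* is a measure on $V\cup\{\bot\}$ of one of three kinds: zero, a unit point mass, or $\omega$ with the mass on some set $U\subseteq V$ deleted. There are at most $2^{\nu+1}$ states. A *configuration* $f$ assigns a state $f_\ell$ to each line. The *value* of a point is the measure of the set of active tuples under the product of the states of its $z$ lines. Let $\Lambda(f)$ be the average value over $Y'$.

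Fix a direction $i$. For a line $\ell$ of this direction and a label $v$, let $\phi_f(\ell,v)\in[0,1]$ be the average value on $\ell\cap Y'$ when $f_\ell$ is replaced by the point mass at $v$. The function $\phi_f$ does not depend on the states in direction $i$, and
$$\Lambda(f)=\mathbb E_\ell\sum_vf_\ell(v)\phi_f(\ell,v),$$
where $\mathbb E_\ell$ averages over the $N$ lines of direction $i$. For $\tau\in[0,1]$, let $\phi_f^\tau$ equal $\min\{\phi_f,\tau\}$ at nonblank labels and $\phi_f$ at $\bot$.

*Step 1: a uniform estimate.* We show that with probability $1-o(1)$, simultaneously for all $i$, $f$ and $\tau$,
$$\mathbb E_\ell\,\phi_f^\tau(\ell,\chi(\ell))\ge\mathbb E_\ell\,\mathbb E_{v\sim\omega}\,\phi_f^\tau(\ell,v)-5\xi.\tag{8}$$

Given $f$, mark every line independently with probability $\xi^3$. Define $\hat\phi(\ell,v)$ like $\phi_f(\ell,v)$, but count a point only if its other $z-1$ lines are all marked, and multiply by $\xi^{-3(z-1)}$. Different points of $\ell$ use disjoint sets of other lines. So $\hat\phi(\ell,v)$ has mean $\phi_f(\ell,v)$ and variance at most $\xi^{-3(z-1)}m/M\le m\xi^3$.

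It follows that the expectation of $\mathbb E_\ell\max_v|\hat\phi-\phi_f|$ is at most $(\nu+1)\sqrt{m\xi^3}=o(\xi)$. By Markov's inequality, some marking of at most $2\xi^3zN$ lines makes this error at most $\xi$. Clipping $\hat\phi$ to $[0,1]$ does not increase the error.

The function $\hat\phi$ is determined by the marked lines and their states. Thus every $\phi_f$ is approximated by a member of one family, independent of $\chi$, of size
$$\exp\big(O(\xi^3(\nu+\log(1/\xi))N)\big)=\exp(o(\xi^2N)).$$
Fix a member of the family and a multiple $\tau$ of $\xi$. By Hoeffding's inequality, the analogue of (8) with error $\xi$ fails with probability at most $e^{-2\xi^2N}$. Take a union bound. Approximating $\phi_f$ and rounding $\tau$ change each side by at most $2\xi$, which gives (8).

*Step 2: removing the labels, one direction at a time.* Start with $f_\ell=0$ for $\ell\in\mathcal A$, and with the point mass at $\chi(\ell)$ for all other lines. Then $\Lambda(f)|Y'|$ is the number that we want to bound from below.

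For $i=1,\dots,z$ in turn, let $a_i$ be the number of lines of $\mathcal A$ in direction $i$, and compute $\phi_f$ for the current configuration. Among the pairs $(\ell,v)$ with $\ell$ in direction $i$ and $v\in V$, select the $\min\{a_i\nu/\pi,N\nu\}$ pairs with the largest values of $\phi_f$. Choose a threshold $\tau$ that separates the selected values from the others, with $\tau=0$ if all pairs are selected. Let $U_\ell$ be the set of vertices selected with $\ell$. Replace $f_\ell$ by $\omega$ with the mass on $U_\ell$ deleted.

Lines of $\mathcal A$ are nonblank, so before this replacement
$$\Lambda(f)\ge\mathbb E_\ell\,\phi_f^\tau(\ell,\chi(\ell))-\tau a_i/N.$$
After the replacement,
$$\Lambda(f)=\mathbb E_\ell\,\mathbb E_{v\sim\omega}\,\phi_f^\tau(\ell,v)-\tau a_i/N.$$
By (8), the $z$ replacements increase $\Lambda$ by at most $5z\xi$ in total.

*Step 3: the final configuration.* We have $\sum_\ell|U_\ell|\le|\mathcal A|\nu/\pi\le zN\nu/16$. Every line contains the same number of points of $Y'$. Hence for at least $3/4$ of the points $y\in Y'$, the sets $U_\ell$ of the $z$ lines through $y$ have total size at most $z\nu/4$.

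For such a point, at most $\nu/2$ vertices belong to $z/2$ or more of these sets. Since $H$ is a NO instance, at least $\sigma|E|$ edges avoid all those vertices. Each vertex of such an edge is still allowed on more than $2t$ of the $4t$ lines. So the edge has at least $t^t$ allowed placements on distinct lines, out of at most $(4t)^t$ placements in all. Every placement has the same probability under $\omega^{\otimes z}$. Thus $y$ has value at least $\sigma4^{-t}\rho$.

The initial $\Lambda(f)$ is therefore at least $\frac34\sigma4^{-t}\rho-5z\xi\ge\frac12\sigma4^{-t}\rho$. A union bound over the $m$ colors finishes the proof. $\square$

### 4.3 COMPLETING THE PROOFS

*Proof.* **(of Theorem 3)** Take $P$ as above, $r$ from (6), and $k=\lfloor16\pi N\rfloor$.

For a YES instance, the lines whose labels belong to the vertex cover contain all of $P$. Their expected number is at most $3\pi zN/t=12\pi N$, and $\pi N\to\infty$. So with probability $1-o(1)$ there are at most $k$ of them, and $r_{\rm opt}\le r$.

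For a NO instance, we first record two events.

- Every blank line and every diagonal contains at most $4\rho M$ points of $P$. Indeed, on a diagonal, or on a line conditioned to be blank, the points enter $P$ independently with probability at most $2\rho$. There are $2^{\mathrm{polylog}\,\nu}$ such sets and $\rho M\ge\nu$. By the Chernoff bound, the event has probability $1-o(1)$.
- We have $|P|\le100\rho|Y|$. By Markov's inequality, this has probability at least $0.99$.

Assume these events and the conclusion of Lemma 5. Consider $\beta k$ balls as in the theorem. Since $1\le r^2\le2$, their squared radius is at most
$$\Big(2+\frac1{16m}-\theta\Big)r^2\le2r^2+\frac1{8m}-\theta=\frac{17}8-\theta.$$
Apply Lemma 4 to each ball. The total number of segments obtained is at most
$$16\beta\pi N\Big(\frac{27m}\theta+9z\Big)=\pi zNm\Big(\frac{108\beta}{\theta t}+\frac{144\beta}m\Big)\le\frac{\pi zNm}{32}.$$
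So at least half of the colors have at most $\pi zN/16$ of these segments each. By Lemma 5, at least $\frac14\sigma4^{-t}\rho|Y|$ points of $P$ avoid all the obtained segments that lie on nonblank lines.

The segments on blank lines, the diagonals and the further points account for $O(\rho M)$ points of $P$ per ball. In total this is $O(\pi\rho|Y|)=o(\sigma\rho|Y|)$ points. Hence the number of uncovered points is at least
$$\tfrac15\sigma4^{-t}\rho|Y|\ge\sigma4^{-t}|P|/500.\qquad\square$$

*Proof.* **(of Theorem 2)** An approximation algorithm would decide $\mathrm{Gap}(t,\sigma)$ in randomized quasi-polynomial time. We apply Theorem 3, run the algorithm, and count the points covered at radius $\lambda r$. It remains to choose $t$ so that Lemma 3 applies.

For (i), take $t=2^{32}\beta^2$ and $\sigma=\nu^{-t}$.

For (ii), the statement is vacuous unless $L\ge15$. Choose $t=2^j+1\ge3$ with $L/10<t\le L/5$, and take $\sigma=2^{-t-3}$. Then $\sigma4^{-t}/500=8^{-t}/4000>e^{-5t}\ge\epsilon$, and $2^{13}\beta/t\le2^{17}\beta/L$. $\square$

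*Proof.* **(of Lemma 3)** Dinur et al. [2005] prove the following for every $t\ge3$ and $\zeta>0$. It is NP-hard to distinguish $t$-uniform hypergraphs with a vertex cover of relative weight at most $1/(t-1)+\zeta$ from those in which every vertex cover has relative weight at least $1-\zeta$. Weights are removed by cloning vertices. Since $|E|\le\nu^t$, this gives the first statement.

For the second statement we follow the reduction of Khot et al. [2007] and Austrin and Mossel [2009]. Let $q=t-1$, and let $\zeta>0$ be small in terms of $t$. Define a distribution $\mathcal D$ on $\mathbb F_q^t$ as follows. With probability $1-\zeta$, output $((u+iv)_{i\in\mathbb F_q},v)$ for uniform $u,v\in\mathbb F_q$. Otherwise output a uniform vector. The coordinates are uniform and pairwise independent, the support is full, and some coordinate is zero with probability at least $1-\zeta$.

Let $X^1,\dots,X^t\in\mathbb F_q^R$ be the rows of a matrix with $R$ independent columns drawn from $\mathcal D$. A theorem of Mossel [2010], in the form stated by Austrin and Mossel [2009], provides $\tau>0$ and $d_0$, independent of $R$, with the following property. If all degree-$d_0$ influences of $F:\mathbb F_q^R\to[0,1]$ are below $\tau$, then
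$$\mathbb E\prod_iF(X^i)\ge(\mathbb EF)^t-\zeta.\tag{9}$$

Take a biregular unique game with alphabet $[R]$. For adjacent vertices $a$ on the left and $b$ on the right, a bijection $\psi_{ab}$ maps labels of $b$ to labels of $a$. Under the conjecture [Khot, 2002], it is NP-hard to distinguish value at least $1-\zeta'$ from value at most $\zeta'$, where $\zeta'=\zeta\tau^2/(4d_0)$ and $R\ge1/\zeta'$ is a constant.

Let $V$ consist of the pairs $(b,X)$ with $b$ a right vertex and $X\in\mathbb F_q^R$. To draw a random tuple, choose a uniform left vertex $a$, independent neighbors $b_1,\dots,b_t$, and $X^1,\dots,X^t$ as above. Output $(b_i,X^i\circ\psi_{ab_i})_{i\le t}$.

If the game has value at least $1-\zeta'$, take the vertices $(b,X)$ for which $X$ vanishes at the label of $b$. These $\nu/q$ vertices miss a random tuple with probability at most $(t+1)\zeta$.

Suppose instead that the value is at most $\zeta'$, and let $|U|\le\nu/2$. Put $F_a(X)=\Pr_b[(b,X\circ\psi_{ab})\notin U]$, where $b$ is a random neighbor of $a$. If $F_a$ has a coordinate of degree-$d_0$ influence at least $\tau$, then by convexity at least a $\tau/2$ fraction of the neighbors have influence at least $\tau/2$ at the matching coordinate. Each right vertex has at most $2d_0/\tau$ such coordinates. Choosing labels at random among them shows that at most a $\zeta$ fraction of the left vertices have an influential coordinate. By (9) and Jensen's inequality, $U$ misses a random tuple with probability at least $2^{-t}-2\zeta\ge2^{-t-1}$.

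Now draw $2^{t+6}\nu$ independent tuples. Discard those that repeat a vertex or have the same vertex set as another tuple, and let the rest be $E$. By pairwise independence, a tuple is discarded with probability at most $(2^{t+6}+1)t^2q^{-R}$. So with probability at least $0.99$, at most a $2^{-t-3}$ fraction is discarded.

In the first case, with probability at least $0.99$ at most $\nu/t$ tuples are missed. Adding one vertex from each gives a cover of size at most $\nu/q+\nu/t\le3\nu/t$. In the second case, a fixed $U$ misses less than a $2^{-t-2}$ fraction of the tuples with probability at most $e^{-4\nu}$. A union bound over $U$ gives a NO instance with $\sigma=2^{-t-3}$. $\square$

**Corollary 1.** *Make the assumptions of Theorem 2(ii), and let $\epsilon$ and $|\delta|$ be below a small absolute constant. The least $\beta$ for which a $(\sqrt{2+\delta},\beta,\epsilon)$-approximation can be computed in randomized polynomial time is $\Theta(\beta_0)$, with absolute implied constants, where*
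$$\beta_0=\begin{cases}1/\delta&\text{if }\delta\ge L^{-1/2},\\\sqrt L&\text{if }|\delta|\le L^{-1/2},\\|\delta|L&\text{if }\delta\le-L^{-1/2}.\end{cases}$$

*Proof.* For fixed $c_1,c_2>0$, the function $c_1/\beta-c_2\beta/L$ is decreasing in $\beta$, and it equals $\delta$ at some $\beta=\Theta(\beta_0)$. This value is below $L/2$ when $\epsilon$ and $|\delta|$ are small. Apply Theorems 1 and 2. $\square$

## 5 CONCLUSION

We have determined the trade-off between centers, radius and outliers for Euclidean $k$-center clustering, up to the constants in its two correction terms. Greedy selection has the optimal rate until the number of centers reaches order $k\sqrt{\log(1/\epsilon)}$. Beyond that point, moving the selected centers does better, and the optimal rate is still attainable in sublinear time.

Our constants are far apart, so the results are asymptotic and do not settle the best ratio for exactly $k$ centers. It also remains open whether the lower bound holds assuming only P ≠ NP.
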